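\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Computing the Global Minimizers of Real Robust Phase Retrieval:\\ A Dichotomy for Local Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which properties of a coding matrix allow real phase retrieval with sparse adversarial noise to be solved in polynomial time. The properties in common use, such as small-ball and moment bounds and the Absolute Growth and Absolute Range Properties (AGP, ARP), are \emph{local}: they constrain the matrix on a bounded number of vectors at a time. To every local hypothesis we attach a threshold $s_*$, given by a dimension-free minimization over the joint laws of four real random variables. Below $s_*$, a deterministic polynomial-time algorithm list-decodes that fraction of errors for every matrix satisfying the hypothesis. Under ARP and a growth bound it converges linearly to the global minimizers of the $\ell_1$ residual, with no initial guess. Above $s_*$, decoding under any slight relaxation of the hypothesis would solve a non-Gaussian component problem that is conjectured to be hard; we prove that polynomials of degree linear in the dimension cannot solve it. As applications, AGP with ratio at most $7/4$ and an operator norm bound suffice for efficient recovery. Under the conjecture, neither AGP with the customary ratio below $2$ nor ARP of nearly Gaussian order suffices, however small the fraction of errors.
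\end{abstract}

\section{Introduction}
In real phase retrieval one seeks a vector $x_*\in\R^n$, up to sign, from the magnitudes
\begin{equation}\label{eq:pr}
|\ip{a_i}{x_*}|=b_i,\qquad 1\le i\le m .
\end{equation}
Let $A\in\R^{m\times n}$ have rows $a_i$. In the robust problem, an adversary who knows $A$ and $x_*$ replaces up to $sm$ of the $b_i$ by arbitrary nonnegative numbers. Aravkin, Burke and He \cite{ABH} study the objectives
\begin{equation}\label{eq:fp}
f_p(x):=\norm{\,|Ax|^p-b^p}_1,\qquad p=1,2 .
\end{equation}
They introduce two deterministic properties of $A$, the $p$-AGP and the $p$-ARP, which play the roles of the restricted isometry and null space properties in the work of Cand\`es and Tao \cite{CT}. They show that $p$-ARP makes $\pm x_*$ global minimizers of $f_p$, and that Gaussian matrices have both properties. Huang, Li and Xu \cite{HLX1} later found the largest admissible $s$ for Gaussian matrices: about $0.2043$ for $p=1$ and $0.1185$ for $p=2$.

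The decoder in \cite{CT} is a linear program, so there a property of the matrix gives both correctness and an algorithm. The functions $f_p$ are not convex. The provable algorithms for corrupted data that we know, which include semidefinite relaxation \cite{Hand,HLX2} and local methods with a spectral start \cite{ZCL,DR,DB}, are analyzed for random designs, usually Gaussian. For deterministic matrices, stability constants have been studied in detail \cite{XXX}, and phase retrieval from very few measurements is NP-hard \cite{FMNW}. These works leave open which hypotheses on $A$ make the global minimizers computable, and for how much noise.

\medskip\noindent{\bf Contributions.}
We answer this question for all hypotheses that constrain the empirical distribution of $(\ip{a_i}{v_1},\dots,\ip{a_i}{v_k})$, for a fixed $k$ and all orthonormal $v_1,\dots,v_k$. There is only one kind of obstacle to efficient decoding: a direction whose first two conditional moments imitate those of many Gaussian directions. We call this an \emph{obstruction}. For a hypothesis $\cH$, let $s_*(\cH)$ be the least error rate of an obstruction compatible with $\cH$. Our main result, Theorem~\ref{thm:main}, has two parts.
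\begin{itemize}
\item If $s<s_*(\cH)$, a deterministic polynomial-time algorithm list-decodes $sm$ errors on every matrix satisfying $\cH$. This part is unconditional. With ARP and a growth bound it computes the global minimizers of $f_p$ (Theorem~\ref{thm:min}).
\item If $s>s_*(\cH)$, no polynomial-time algorithm does so under any slight relaxation of $\cH$. This part assumes that non-Gaussian component analysis is hard at linear sample size (Conjecture~\ref{conj}).
\end{itemize}
We apply the theorem to the properties of \cite{ABH}. The critical $1$-AGP ratio for efficient decoding lies in $[7/4,2)$. It is thus above the Gaussian value $1+1/\sqrt2$ and below the value allowed in \cite{ABH}. The $1$-ARP of any order below $0.2043\,m$ does not allow any fixed fraction of errors to be corrected efficiently. Finally, no local hypothesis that holds in arbitrarily large dimension has $s_*\ge0.23$. The negative statements about algorithms rest on the conjecture.

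The closest earlier results characterize efficient learning of index models by conditional moments: the generative exponent of Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB}, and the iterative algorithms and statistical query bounds of Diakonikolas et al.\ \cite{DIKZ,DIKR}. From the latter we take the idea of conditioning on the label and on the current estimate. Those works \emph{assume} Gaussian covariates. Here the matrix is arbitrary, and the Gaussian structure is \emph{extracted} from a failure of the algorithm. Turning the failure of one algorithm into a hard instance for all algorithms is the plan of Raghavendra's theorem on constraint satisfaction \cite{Rag}. Our search uses matrix multiplicative weights \cite{AK}, as in online learning of quantum states \cite{ACHKN}, with tests that depend on the current iterate, as in multicalibration \cite{HKRR}.

Section~2 gives the definitions and the main theorem. Section~3 proves its algorithmic half and Section~4 its hardness half. Section~5 treats AGP and ARP. Four technical lemmas are proved in the appendix.

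\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_0$ for the number of nonzero entries, and $\norm{X}_{L^2}=(\E\norm X^2)^{1/2}$. Absolute values and powers of vectors are entrywise, and $y_T$ is the restriction of $y$ to $T\subseteq[m]$. The letters $g,g_0,g_1,\dots$ denote standard Gaussian variables or vectors, independent of everything defined before them. The standard Gaussian density is $\varphi$, and $\kappa:=\E|g|=\sqrt{2/\pi}$. Algorithms use real arithmetic and comparisons, with square roots, exponentials and symmetric eigendecompositions as primitives.

\section{The Roadmap}
The programs of \cite{CT} and \cite{ABH} read
\[
\begin{array}{ccccccc}
\text{RIP}&\Longrightarrow&\text{NSP}&\Longrightarrow&\text{the signal is the minimizer}&\Longrightarrow&\text{efficient decoding},\\[2pt]
p\text{-AGP}&\Longrightarrow&p\text{-ARP}&\Longrightarrow&\pm x_*\text{ minimize }f_p&\overset{?}{\Longrightarrow}&\text{efficient decoding}.
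\end{array}
\]
Our subject is the missing arrow. Put $\phi_1(x,y):=\min\{\norm{x-y},\norm{x+y}\}$ and $\phi_2(x,y):=\norm{x-y}\norm{x+y}$. The latter is within a factor $\sqrt2$ of $\norm{xx^T-yy^T}_F$, which is used in \cite{ABH}.

\begin{definition}[ARP and AGP \cite{ABH}]
Write $\Delta=|Ax|^p-|Ay|^p$. The matrix $A$ has $p$-ARP of order $L$ for $\psi\in(0,1)$ if $\norm{\Delta_T}_1\le\psi\norm{\Delta_{T^c}}_1$ for all $x,y$ and all $|T|\le L$. It has $p$-AGP if there are $0<\mu_1<\mu_2<2\mu_1$ with
\begin{equation}\label{eq:agp}
\mu_1\phi_p(x,y)\le\tfrac1m\norm\Delta_1\le\mu_2\phi_p(x,y)\qquad\forall\,x,y\in\R^n .
\end{equation}
We call $\mu_2/\mu_1$ the ratio.
\end{definition}

We need a distance between laws that sees both linear and quadratic statistics. Let $\cF_k$ be the set of functions $F:\R^{1+k}\to\R$ that are positively homogeneous of degree $2$ and satisfy $|F(y)-F(y')|\le(\norm y+\norm{y'})\norm{y-y'}$. For square-integrable random vectors in $\R^k$, or their laws, set
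\[
d(\xi,\xi'):=\sup_{F\in\cF_k}|\E F(1,\xi)-\E F(1,\xi')| .
\]
The following facts are immediate; (D3) is the Arzel\`a--Ascoli theorem on the unit sphere.
\begin{itemize}
\item[(D1)] $|\E F(Y)-\E F(Y')|\le(\norm Y_{L^2}+\norm{Y'}_{L^2})\norm{Y-Y'}_{L^2}$ for $F\in\cF_k$.
\item[(D2)] $d(Q^T\xi,Q^T\xi')\le d(\xi,\xi')$ if $\norm Q\le1$.
\item[(D3)] For each $\eps>0$, $\cF_k$ has a finite subset that approximates every $F\in\cF_k$ to within $\eps\norm y^2$.
\item[(D4)] $|\E G(\xi)-\E G(\xi')|\le d(\xi,\xi')$ if $G$ is $1$-Lipschitz and positively homogeneous of degree $1$, or if $G=\ip w\cdot^2$ with $\norm w\le1$.
\end{itemize}

\begin{definition}[Local hypothesis]
A \emph{$k$-section} of a random vector $a\in\R^n$ is the law of $Q^Ta$, where $Q\in\R^{n\times k}$ has orthonormal columns. The sections of a matrix are those of a uniformly random row. A \emph{local hypothesis} is a set $\cH$ of laws on $\R^k$ with uniformly bounded second moments. A matrix with $n\ge k$ columns \emph{satisfies} $\cH$ if all its $k$-sections lie in $\cH$. The relaxation $\cH^\eps$ consists of the laws within distance $\eps$ of some member of $\cH$.
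\end{definition}

Combined with a bound on $\norm A/\sqrt m$, each of the following is a local hypothesis with $k\le2$: isotropy, moment and sub-Gaussian bounds, small-ball conditions, Lipschitz bounds for $x\mapsto|Ax|$, $p$-AGP, and (up to rounding) $p$-ARP of order $sm$.

\begin{definition}[Obstruction]
An \emph{obstruction} $\cO$ consists of a number $t\ge0$ and real random variables $U,Z,R,B$, where $U$ and $Z$ are sub-Gaussian, $R$ lies between two positive constants, $B\ge0$, and
\begin{equation}\label{eq:obs}
\E[Z\mid U,R,B]=0,\qquad \E[Z^2\mid U,R,B]=R^2 .
\end{equation}
Its \emph{error rate} is $s(\cO):=\PP(|tU+Z|\ne B)$. Its \emph{row} in dimension $n$ is
\[
a^{(n)}:=(U,\,Z,\,Rg_1,\dots,Rg_{n-2}).
\]
It \emph{satisfies} $\cH$ if all $k$-sections of $a^{(k+2)}$ lie in $\cH$. With $\inf\emptyset:=1$, define
\begin{equation}\label{eq:sstar}
s_*(\cH):=\lim_{\eps\downarrow0}\ \inf\{s(\cO):\cO\text{ satisfies }\cH^\eps\}.
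\end{equation}
\end{definition}

By rotation invariance of the Gaussian coordinates, $a^{(n)}$ has the same $k$-sections for every $n\ge k+2$. One should think of the signal as $(t,1,0,\dots,0)$ and of $B$ as the observation. The first coordinate has been found already. By \eqref{eq:obs}, the second cannot be told from the remaining ones by two moments.

\begin{example}
Take $t=0$, $R=B=1$, $U$ Gaussian and $Z$ an independent random sign. The error rate is zero. The row is isotropic and sub-Gaussian and obeys a small-ball estimate. Any hypothesis broad enough to admit it has $s_*=0$.
\end{example}

\begin{definition}
A class of matrices is \emph{$s$-decodable} if for every $\eta>0$ there is a polynomial-time algorithm with the following property. Given $A$ in the class, $b\ge0$ and $\sigma>0$, it returns a list that contains a point within $\eta\sigma$ of each $x$ with $\norm x\le\sigma$ and $\norm{\,|Ax|-b}_0\le sm$. A randomized algorithm need only succeed with probability $1/2$ for each such $x$.
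\end{definition}

A list is needed because a general hypothesis does not force uniqueness.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\cH$ be a local hypothesis and $0\le s<1$.
\begin{itemize}
\item[(a)] If $s<s_*(\cH)$, then for some $\eps>0$ the class of matrices satisfying $\cH^\eps$ is $s$-decodable by a deterministic algorithm.
\item[(b)] If $s>s_*(\cH)$ and Conjecture~\ref{conj} holds, then for no $\eps>0$ is that class $s$-decodable, even when restricted to $m=O(n)$.
\end{itemize}
\end{theorem}

The proof follows the program
\[
\begin{matrix}\text{the search}\\ \text{fails on }A\end{matrix}
\ \overset{\text{Lem \ref{lem:stuck}}}{\Longrightarrow}\
\begin{matrix}\text{a flat covariance}\\ \text{imitates the error}\end{matrix}
\ \overset{\text{Lem \ref{lem:obs}}}{\Longrightarrow}\
\begin{matrix}A\text{ contains an}\\ \text{obstruction}\end{matrix}
\ \overset{\text{Lem \ref{lem:red}}}{\Longrightarrow}\
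\begin{matrix}\text{hard instances}\\ \text{satisfy }\cH^\eps .\end{matrix}
\]

\section{Global minimization without obstructions}
Fix $k\ge1$ and $\Lambda\ge1$, and suppose that $\norm A^2\le\Lambda m$. In this section the constants in $O(\cdot)$ depend only on $k$ and $\Lambda$.

The basic step takes an estimate $v$ and a radius $\sigma$, and looks for a direction correlated with $x-v$. It has one parameter $\delta\in(0,1)$. Let $\bar v=v/\norm v$, or any unit vector if $v=0$, and put
\[
u_i:=\ip{a_i}{\bar v},\qquad c_i^\pm:=(\pm b_i-\ip{a_i}v)/\sigma .
\]
For a matrix $M\succeq0$ of trace one, put
\[
r_i:=(a_i^TMa_i)^{1/2},\qquad\lambda_i:=(1+u_i^2+r_i^2)^{1/2},
\]
so that $\frac1m\sum_i\lambda_i^2\le1+2\Lambda$. Clip each coordinate of $(1,u_i,r_i,c_i^+,c_i^-)/\lambda_i$ to $[-2/\delta,2/\delta]$. Group the indices $i$ according to the cube of a grid of side $\delta$ that contains the result. This partitions $[m]$ into at most $N=N(\delta)$ nonempty \emph{cells}. For a cell $P$ let
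\[
\pi_P:=\frac1m\sum_{i\in P}\lambda_i^2,\qquad w_P:=\frac1m\sum_{i\in P}\lambda_ia_i .
\]
By Cauchy--Schwarz, $\norm{w_P}^2\le\Lambda\pi_P$. Let $w_M$ be a unit top eigenvector of $M$. The \emph{tests} at $M$ are the matrices
\begin{equation}\label{eq:tests}
-w_Mw_M^T\qquad\text{and}\qquad\frac1{\Lambda m}\sum_P\omega_P\sum_{i\in P}a_ia_i^T\quad(\omega_P\in\{\pm1\}).
\end{equation}
There are at most $2^N+1$ tests, and each has norm at most $1$.

\medskip\noindent{\bf Procedure Search.}
Build a tree of symmetric matrices with root $0$ and depth $\lfloor4\delta^{-4}\log n\rfloor$. At the node $\Theta$ put $M=e^\Theta/\tr e^\Theta$. Output $\pm\bar v$, $\pm w_M$, and $\pm w_P/\norm{w_P}$ for each cell with $w_P\ne0$. The children of $\Theta$ are the matrices $\Theta+\frac{\delta^2}2G$, where $G$ is a test at $M$.
\medskip

For fixed $\delta$ the tree has polynomial size. Put $\gamma:=\delta/\sqrt N$.

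\begin{lemma}\label{lem:stuck}
Let $h$ be a unit vector with $\ip wh<\gamma$ for every output $w$ of Search, and let $z_i=\ip{a_i}h$. Then at some node
\begin{equation}\label{eq:stuck}
\norm M\le2\delta^2,\qquad
\sum_P\frac{\ip{w_P}h^2}{\pi_P}\le\Lambda\delta^2,\qquad
\sum_P\Big|\frac1m\sum_{i\in P}(z_i^2-r_i^2)\Big|\le\Lambda\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
The potential $\Psi(\Theta)=\log\tr e^\Theta-h^T\Theta h$ is nonnegative, and $\Psi(0)=\log n$. Let $\tau=\delta^2/2$. The Golden--Thompson inequality $\tr e^{\Theta+\tau G}\le\tr(e^\Theta e^{\tau G})$ and the bound $e^{\tau G}\preceq I+\tau G+\tau^2I$ give
\[
\Psi(\Theta+\tau G)\le\Psi(\Theta)-\tau\ip G{hh^T-M}+\tau^2 .
\]
Starting at the root, follow a test with $\ip G{hh^T-M}\ge\delta^2$ as long as one exists. Each step lowers $\Psi$ by at least $\delta^4/4$. So the walk stops within the tree, at a node where $\ip G{hh^T-M}<\delta^2$ for all tests.

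The first test in \eqref{eq:tests} gives $\norm M<\delta^2+\ip{w_M}h^2\le2\delta^2$. The other tests give the third inequality in \eqref{eq:stuck}. The second follows by summing $\ip{w_P}h^2/\pi_P\le\Lambda\gamma^2$ over the cells.
\end{proof}

A covariance of small norm produces conditionally Gaussian sections. The next lemma, proved in the appendix, is a form of the Diaconis--Freedman phenomenon \cite{DF}.

\begin{lemma}\label{lem:gauss}
For every $\eps>0$ the following holds when $\delta$ is small enough in terms of $k,\Lambda,\eps$. Let $M\succeq0$ have trace one and $\norm M\le2\delta^2$. Let $V\in\R^{n\times l}$ be empty $(l=0)$, or consist of $l=2$ unit columns whose inner product is at most $\delta$ in absolute value. Then $A$ has an $(l+k)$-section within distance $\eps$ of the law of $(V^Ta_i,r_ig)$, where $i$ is uniform in $[m]$ and $g\in\R^k$.
\end{lemma}

\begin{lemma}[Failure of Search $\Rightarrow$ obstruction]\label{lem:obs}
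For every $\eps>0$ there is $\delta=\delta(k,\Lambda,\eps)$ with the following property. Suppose that $\norm{\,|Ax|-b}_0\le sm$ and $\sigma/2\le\norm{x-v}\le\sigma$. Then at least one of the following holds.
\begin{itemize}
\item[(i)] Search outputs a unit vector $w$ with $\ip w{x-v}\ge\gamma\norm{x-v}$.
\item[(ii)] There is an obstruction with error rate at most $s+\eps$ whose row $a^{(k+2)}$ is within distance $\eps$ of a $(k+2)$-section of $A$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\sigma_0=\norm{x-v}$, $h=(x-v)/\sigma_0$ and $t=\norm v/\sigma_0$. Assume that (i) fails, and work at the node given by Lemma~\ref{lem:stuck}. Put
\[
z_i^\pm:=(\sigma/\sigma_0)c_i^\pm=\pm b_i/\sigma_0-tu_i .
\]
Call $j$ \emph{good} if $|\ip{a_j}x|=b_j$ and $|z_j|\le\lambda_j/\delta$, and \emph{bad} otherwise. By Markov's inequality, the fraction of bad indices is at most $s+\Lambda\delta^2$.

A good $j$ has $z_j=z_j^{e_j}$ for some sign $e_j$, and $|c_j^{e_j}|/\lambda_j\le1/\delta$. Since $1/\delta+\delta<2/\delta$, this coordinate is not clipped for any $i$ in the cell of $j$. Hence
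\begin{equation}\label{eq:cand}
|z_i^{e_j}/\lambda_i-z_j/\lambda_j|\le2\delta\qquad\text{for $j$ good and $i$ in its cell.}
\end{equation}

\emph{Step 1: resampling within cells.}
Draw $i$ uniformly from $[m]$. Then draw $j$ from the cell $P$ of $i$ with probability proportional to $\lambda_j^2$. For every function $\chi$ on $[m]$,
\begin{equation}\label{eq:swap}
\E[\lambda_i^2\chi(j)]=\E[\lambda_i^2\chi(i)] .
\end{equation}
Let $Z_0=\lambda_iz_j/\lambda_j$. Then $\E Z_0^2\le\Lambda$, and
\[
\E[Z_0\mid i]=\frac{\lambda_i\ip{w_P}h}{\pi_P},\qquad
R_0^2:=\E[Z_0^2\mid i]=\frac{\lambda_i^2}{m\pi_P}\sum_{l\in P}z_l^2 .
\]
The second inequality in \eqref{eq:stuck} says that $\norm{\E[Z_0\mid i]}_{L^2}^2\le\Lambda\delta^2$. Define $R_1\ge0$ like $R_0$, with $r_l$ in place of $z_l$. The third inequality gives $\E(R_0-R_1)^2\le\E|R_0^2-R_1^2|\le\Lambda\delta^2$. Also $R_1/\lambda_i$ is a weighted quadratic mean of the numbers $r_l/\lambda_l$, $l\in P$, so $|R_1-r_i|\le\delta\lambda_i$. Thus $\norm{R_0-r_i}_{L^2}=O(\delta)$.

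\emph{Step 2: making the constraints exact.}
Let $Z_1=z_i^{e_j}$ if $j$ is good, and $Z_1=Z_0$ otherwise. By \eqref{eq:cand}, $\norm{Z_1-Z_0}_{L^2}=O(\delta)$. So $\bar z:=\E[Z_1\mid i]$ has $\norm{\bar z}_{L^2}=O(\delta)$. Using independent randomness, set
\[
Z=\begin{cases}Z_1&\text{with probability }1-\delta,\\ -\frac{1-\delta}\delta\,\bar z\pm1&\text{with probability $\delta/2$ for each sign,}\end{cases}
\]
and let $U=u_i$, $B=b_i/\sigma_0$ and $R=\E[Z^2\mid i]^{1/2}\ge\sqrt\delta$. These variables take finitely many values. We have $\E[Z\mid i]=0$, and $U,R,B$ are functions of $i$. Hence \eqref{eq:obs} holds, and we have an obstruction $\cO$. Moreover,
\[
\E(Z-Z_1)^2\le3\delta\,(\delta^{-2}\E\bar z^2+1+\E Z_1^2)=O(\delta),\qquad
|R-R_0|^2\le\E[(Z-Z_0)^2\mid i].
\]
Therefore
\begin{equation}\label{eq:close}
\norm{Z-Z_0}_{L^2}+\norm{R-r_i}_{L^2}=O(\sqrt\delta).
\end{equation}

\emph{Step 3: the error rate.}
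If $j$ is good and $Z=Z_1$, then $|tU+Z|=B$. Within a cell, $\lambda_i^{-2}\le\lambda_j^{-2}+2\delta$. By \eqref{eq:swap},
\[
\PP(j\text{ bad})\le\E\big[\lambda_i^2(\lambda_j^{-2}+2\delta)\mathbf 1_{j\text{ bad}}\big]\le\PP(i\text{ bad})+2\delta\,\E\lambda_i^2 .
\]
So $s(\cO)\le s+O(\delta)$.

\emph{Step 4: the section.}
By \eqref{eq:close} and the definition of the cells, $(1,U,Z,Rg)$ is within $O(\sqrt\delta)$ in $L^2$ of $Y=(\lambda_i/\lambda_j)(1,u_j,z_j,r_jg)$. For $F\in\cF_{k+2}$, homogeneity and \eqref{eq:swap} give $\E F(Y)=\E F(1,u_i,z_i,r_ig)$. By (D1),
\[
d\big(a^{(k+2)},(u_i,z_i,r_ig)\big)=O(\sqrt\delta).
\]
Since $\pm\bar v$ are outputs of Search, $|\ip{\bar v}h|\le\delta$. Lemma~\ref{lem:gauss}, applied with $V=[\bar v,h]$ and $\eps/2$, now gives (ii) for small $\delta$.
\end{proof}

The case $v=0$ of the next theorem is Theorem~\ref{thm:main}(a).

\begin{theorem}\label{thm:list}
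Let $s<s_*(\cH)$. There is $\eps>0$ such that for each fixed $\eta>0$ the following can be done in deterministic polynomial time. Given $A$ satisfying $\cH^\eps$, and given $b,v,\sigma$, compute a list containing a point within $\eta\sigma$ of each $x$ with $\norm{x-v}\le\sigma$ and $\norm{\,|Ax|-b}_0\le sm$.
\end{theorem}
\begin{proof}
Choose $\eps\in(0,1)$ so that every obstruction satisfying $\cH^{2\eps}$ has error rate greater than $s+\eps$. By (D4), $\norm A^2\le\Lambda m$ with $\Lambda$ depending only on $\cH$. If alternative (ii) of Lemma~\ref{lem:obs} occurred, then by (D2) every $k$-section of $a^{(k+2)}$ would be within $\eps$ of a $k$-section of $A$. The obstruction would then satisfy $\cH^{2\eps}$, contrary to the choice of $\eps$. So (i) holds whenever the lemma applies.

Form the candidates $v$ and $v+\frac12\gamma\sigma w$, where $w$ ranges over the output of Search. If $\norm{x-v}\ge\sigma/2$, the vector $w$ in (i) gives
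\[
\norm{x-v-\tfrac12\gamma\sigma w}^2\le\sigma^2-\tfrac12\gamma^2\sigma^2+\tfrac14\gamma^2\sigma^2=q^2\sigma^2,\qquad q:=\sqrt{1-\gamma^2/4}.
\]
Otherwise $v$ itself is within $q\sigma$ of $x$. Repeat from every candidate with radius $q\sigma$, for $\lceil\log\eta/\log q\rceil$ rounds in all.
\end{proof}

Under ARP, the sharpness of $f_p$ found in \cite{ABH} lets us discard all but one candidate.

\begin{theorem}\label{thm:min}
Let $\cH,s,\eps$ be as in Theorem~\ref{thm:list}, and fix $p\in\{1,2\}$, $\psi\in(0,1)$ and $\mu_1>0$. Suppose that $A$ satisfies $\cH^\eps$, $p$-ARP of order $sm$ for $\psi$, and the lower bound in \eqref{eq:agp}. If $\norm{\,|Ax_*|-b}_0\le sm$, then the global minimizers of $f_p$ are $\pm x_*$. From $(A,b)$ one can compute $\hat x$ with $\phi_1(\hat x,x_*)\le\eta\norm{x_*}$ in time $\operatorname{poly}(m,n)\log(2/\eta)$, for every $\eta\in(0,1)$.
\end{theorem}
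\begin{proof}
Let $\nu=\mu_1\frac{1-\psi}{1+\psi}$ and $K=\Lambda^{p/2}/\nu$. Let $T$ be the set of errors and $\Delta=|Ay|^p-|Ax_*|^p$. As in \cite[Theorem 3.2]{ABH},
\[
\tfrac{1-\psi}{1+\psi}\norm\Delta_1\le\norm{\Delta_{T^c}}_1-\norm{\Delta_T}_1\le f_p(y)-f_p(x_*)\le\norm\Delta_1 .
\]
By \eqref{eq:agp} and Cauchy--Schwarz,
\begin{equation}\label{eq:sharp}
\nu\,\phi_p(y,x_*)\le\tfrac1m\big(f_p(y)-f_p(x_*)\big)\le K\nu\,\phi_p(y,x_*).
\end{equation}
This identifies the minimizers. At the pair $(y,x_*)$ we have
\[
\phi_1\max\{\phi_1,\norm{x_*}\}\le\phi_2\le3\phi_1\max\{\phi_1,\norm{x_*}\}.
\]
So for both values of $p$, \eqref{eq:sharp} shows that $f_p(y')\le f_p(y)$ implies $\phi_1(y',x_*)\le3K\phi_1(y,x_*)$.

Suppose that $\phi_1(v,x_*)\le\sigma$. Apply Theorem~\ref{thm:list} with accuracy $1/(6K)$, and let $v'$ minimize $f_p$ over the list. Then $\phi_1(v',x_*)\le\sigma/2$.

To start, let $m\bar b$ be the sum of the $b_i^p$ with the $\lfloor sm\rfloor$ largest omitted. Then $m\bar b\le\norm{\,|Ax_*|^p}_1$. By ARP, the omitted set and $T$ each carry at most a fraction $\psi/(1+\psi)$ of $\norm{\,|Ax_*|^p}_1$. Hence $\nu\norm{x_*}^p\le\bar b\le K\nu\norm{x_*}^p$. If $\bar b=0$, return $0$. Otherwise begin with $v=0$ and $\sigma=(\bar b/\nu)^{1/p}$, and halve the radius $\lceil\log_2(K/\eta)\rceil$ times.
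\end{proof}

\section{Obstruction $\Rightarrow$ hidden direction $\Rightarrow$ hardness}
Fix the law of a pair $(S,W)\in\R^3\times\R$, with $W$ sub-Gaussian, $\E[W\mid S]=0$ and $\E[W^2\mid S]=1$. Let $(S_i,W_i)$ be independent copies, and let $h$ be uniform on the unit sphere of $\R^n$. In the \emph{hidden direction problem} one sees the pairs $(S_i,\xi_i)$ and must decide between
\[
\PP_0:\ \xi_i=g_i,\qquad\qquad\PP_1:\ \xi_i=W_ih+(I-hh^T)g_i .
\]
This is non-Gaussian component analysis \cite{DKS} with side information, as in \cite{DIKR}. Call the law \emph{noisy} if, for some $\vartheta>0$, the conditional law of $W$ given $S$ dominates $\vartheta N(0,1)$ almost surely.

\begin{conjecture}\label{conj}
For every noisy law and every constant $C$, no randomized polynomial-time test using $Cn$ samples has both error probabilities tending to zero.
\end{conjecture}

The noise is there to defeat lattice algorithms \cite{ZSWB}. Statistical query lower bounds for such problems appear in \cite{DKS,DPLB,DIKR}, and a closely related hardness statement is put forward in \cite{BKW}. The next lemma is the usual low-degree calculation, carried out in the generality we need. It is evidence for the conjecture and not a proof, since low-degree predictions fail for some problems \cite{JV}. It and Lemma~\ref{lem:sample} are proved in the appendix.

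\begin{lemma}\label{lem:ld}
For every law as above and every $C$ there is $c>0$ such that, with $Cn$ samples,
\[
|\E_1f-\E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}
\]
uniformly over all polynomials $f$ of degree at most $cn$ in the $\xi_i$ whose coefficients are square-integrable functions of the $S_i$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Fix an obstruction, $k$ and $\eps>0$. Let $A$ have $m\ge Cn$ independent rows distributed as $a^{(n)}$, where $C$ is large enough. With probability tending to one, for every $Q\in\R^{n\times k}$ with orthonormal columns, the corresponding sections of $A$ and $a^{(n)}$ are within distance $\eps$.
\end{lemma}

An obstruction gives a hidden direction problem with $S=(U,R,B)$ and $W=Z/R$. It can be made noisy by replacing $Z$ with $Rg$ with probability $\vartheta$. This preserves \eqref{eq:obs}, raises the error rate by at most $\vartheta$, and moves $Z$ by $O(\sqrt\vartheta)$ in $L^2$. Under $\PP_1$, the \emph{planted instance} is
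\begin{equation}\label{eq:planted}
a_i=(U_i,R_i\xi_i)\in\R^{n+1},\qquad b_i=B_i,\qquad x_*=(t,h),\qquad i\le m=Cn .
\end{equation}
Given $h$, its rows are independent copies of a fixed rotation of $a^{(n+1)}$, and $\ip{a_i}{x_*}=tU_i+Z_i$.

\begin{lemma}[Obstruction $\Rightarrow$ hardness]\label{lem:red}
Assume Conjecture~\ref{conj}. Let $\cO$ be a noisy obstruction with $s(\cO)<s<1$. A class that contains the matrix \eqref{eq:planted} with probability tending to one is not $s$-decodable.
\end{lemma}
\begin{proof}
Say that $y=(y_0,y')\in\R\times\R^n$ \emph{fits} a sample if $|\,|\ip{a_i}y|-b_i|\le\tau$. Under $\PP_0$, given $S_i$, the variable $\ip{a_i}y$ is Gaussian with standard deviation $R_i\norm{y'}$. So we can fix $\tau>0$ such that every $y$ with $\norm{y'}\ge1/2$ fits with probability at most $(1-s)/4$.

Let $\sigma=\sqrt{1+t^2}$. By Chebyshev's inequality we can fix $\eta>0$ such that, under $\PP_1$, every $y$ within $\eta\sigma$ of $x_*$ has $\norm{y'}\ge1/2$ and fits with probability at least $3(1-s)/4$.

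Suppose that the class is $s$-decodable. Given $2m$ samples, form \eqref{eq:planted} from the first $m$. Run the decoder $n$ times with accuracy $\eta$, stopping it at its time bound, and merge the lists. Declare $\PP_1$ if some listed $y$ with $\norm{y'}\ge1/2$ fits at least $(1-s)m/2$ of the other $m$ samples.

Under $\PP_0$, Hoeffding's inequality and a union bound over the list show that this happens with probability $o(1)$. Under $\PP_1$, with probability $1-o(1)$ the matrix is in the class, there are at most $sm$ errors, and the list contains a point within $\eta\sigma$ of $x_*$. That point passes with probability $1-o(1)$. This contradicts the conjecture.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:sstar}, some obstruction with error rate below $s$ satisfies $\cH^{\eps/3}$. By (D1) and (D2), adding a small amount of noise gives a noisy one that satisfies $\cH^{2\eps/3}$ and still has error rate below $s$. For large $C$, Lemma~\ref{lem:sample} shows that the planted matrix satisfies $\cH^\eps$ with probability tending to one. Apply Lemma~\ref{lem:red}.
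\end{proof}

\section{Thresholds for AGP and ARP}
Theorem~\ref{thm:main} turns questions about algorithms into inequalities for four random variables. We now apply it to the properties of \cite{ABH}.

\subsection{$1$-AGP}
For Gaussian matrices the ratio in $1$-AGP can be taken arbitrarily close to $1+1/\sqrt2\approx1.707$ when $m/n$ is large \cite[Lemma 4.7]{ABH}. We first show that this conclusion, with a norm bound, is enough for an algorithm.

\begin{theorem}\label{thm:agp+}
For every $\Lambda\ge1$ there is $s>0$ with the following property. If $A$ has $1$-AGP with $\mu_2\le\frac74\mu_1$ and $\norm A^2\le\Lambda\mu_1^2m$, and if $\norm{\,|Ax_*|-b}_0\le sm$, then $\pm x_*$ are the global minimizers of $f_1$. They can be computed from $(A,b,\mu_1)$ to relative accuracy $\eta$ in time $\operatorname{poly}(m,n)\log(2/\eta)$.
\end{theorem}
\begin{proof}
Scale so that $\mu_1=1$, and let $\cH$ express the assumptions on $A$, with $k=2$. For $|T|\le sm$, Cauchy--Schwarz gives $\frac1m\norm{\Delta_T}_1\le\sqrt{s\Lambda}\,\phi_1(x,y)$. So $1$-ARP holds with $\psi=1/2$ when $s\le1/(9\Lambda)$. By Theorem~\ref{thm:min} it remains to show that $s_*(\cH)>0$.

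Let $\cO$ satisfy $\cH^\eps$ with $\eps<1$. Write $a=a^{(4)}$, $S=(U,R,B)$ and $s'=s(\cO)$. By (D4), $\E U^2$ and $\E Z^2=\E R^2$ are at most $\Lambda+1$. The quadratic form $Y=Z^2+2tUZ$ has eigenvalues $\alpha\ge\max\{1,t\}$ and $1-\alpha$. Let $e,e'$ be corresponding orthonormal eigenvectors in the plane of the first two coordinates. Put $X=\ip ae$, $X'=\ip a{e'}$ and
\[
\varrho:=\big((1-\alpha^{-1})X'^2+\alpha^{-1}R^2\big)^{1/2},\qquad\text{so that}\qquad X^2-\varrho^2=(Y-R^2)/\alpha .
\]
Let $I$ be the event $|tU+Z|=B$, and let $q=\PP(I^c\mid S)$. On $I$ we have $Y=B^2-t^2U^2$, a function of $S$. By \eqref{eq:obs}, $|\E[Z\mathbf 1_I\mid S]|=|\E[Z\mathbf 1_{I^c}\mid S]|\le R\sqrt q$. Therefore
\[
(1-q)(B^2-t^2U^2)=\E[Y\mathbf 1_I\mid S]\le R^2+2t|U|R\sqrt q .
\]
On $I\cap\{q\le1/2\}$ this gives $X^2-\varrho^2\le2\sqrt q\,(R+|U|)^2$. The complement of that event has probability at most $3s'$, and $\E\sqrt q\le\sqrt{s'}$. By Cauchy--Schwarz,
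\begin{equation}\label{eq:dom}
\E(|X|-\varrho)_+\le C_\Lambda\,s'^{1/4}.
\end{equation}

Let $e_3$ be the third coordinate vector and $y=\sqrt{1-\alpha^{-1}}\,g_0e'+\alpha^{-1/2}e_3$. Then $y\perp e$ and $\tau:=\E\norm y\le1$. Given $(U,Z,R)$, the variable $\ip ay$ has the law of $\varrho g$. By (D4) and the upper bound in \eqref{eq:agp},
\[
\kappa\,\E\varrho=\E|\ip ay|\le(\tfrac74+\eps)\tau .
\]
Let $\theta=1.45$. For $w\ge0$, the convex function
\[
w\mapsto\E|w-|g||=w\big(2\PP(|g|\le w)-1\big)+4\varphi(w)-\kappa
\]
equals $\kappa$ at $0$ and $0.783\ldots<\kappa$ at $\theta$. So it is at most $\kappa$ on $[0,\theta]$. Apply the lower bound in \eqref{eq:agp} and (D4) to the orthogonal pair $(\theta e,y)$, and average over $g_0$. With Jensen's inequality,
\[
(1-\eps)\sqrt{\theta^2+\tau^2}\le\E\big|\theta|X|-\varrho|g|\big|\le\kappa\,\E\varrho+\theta\,\E(|X|-\varrho)_+\le(\tfrac74+\eps)\tau+\theta C_\Lambda s'^{1/4}.
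\]
On $[0,1]$ we have $\sqrt{\theta^2+\tau^2}-\frac74\tau\ge\sqrt{\theta^2+1}-\frac74>0.01$. So $s'$ is bounded away from zero for small $\eps$.
\end{proof}

The ratio $7/4$ cannot be raised to the value in the definition of $1$-AGP. The required one-variable estimate is proved in the appendix.

\begin{lemma}\label{lem:norm}
For $y\in[0,1]$ let $J(y)=0.78\,\E|\sqrt{1-y^2}+yg|+0.22\,\kappa y$. Then $0.7655<J(y)<0.7996$.
\end{lemma}

\begin{theorem}\label{thm:agp-}
Assume Conjecture~\ref{conj}. The class of matrices that have $1$-AGP with $\mu_1=0.4$ and $\mu_2=0.7997$, and that satisfy $\norm A^2\le7\mu_1^2m$, is not $s$-decodable for any $s\in(0,1)$.
\end{theorem}
\begin{proof}
Let $\cH$ consist of the laws on $\R$ with $0.7655\le\E|\xi|\le0.7996$ and $\E\xi^2\le1$. Take $t=0$, $R=1$, and $U$ Gaussian and independent of $(Z,B)$. With probability $0.78$ let $B=1$ and $Z=\pm1$. Otherwise let $B=0$, and let $Z=\pm K$ with conditional probability $K^{-2}$ and $Z=0$ with the remaining probability. All signs are uniform.

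This is an obstruction with error rate below $K^{-2}$ and an isotropic row $a$. For a unit vector $w$, the mean $\E|\ip aw|$ is within $1/K$ of $J(\sqrt{1-w_2^2})$. By Lemma~\ref{lem:norm}, the obstruction satisfies $\cH$ for all large $K$. Hence $s_*(\cH)=0$.

By Theorem~\ref{thm:main}(b), it suffices to show that the matrices satisfying $\cH^\eps$, with $\eps=10^{-5}$, lie in the stated class. By (D4) they obey the norm bound, and
\[
\ell\norm w\le\tfrac1m\norm{Aw}_1\le\ell'\norm w,\qquad \ell=0.7655-\eps,\quad\ell'=0.7996+\eps .
\]
The entries of $|\Delta|$ are $\min\{|\ip{a_i}{x+y}|,|\ip{a_i}{x-y}|\}$, which gives the upper bound in \eqref{eq:agp}. For the lower bound let $x\ne\pm y$, and let $u,v$ be the unit vectors along $x+y$ and $x-y$. Use $\min\{|\alpha|,|\beta|\}=|\alpha|+|\beta|-\frac12|\alpha+\beta|-\frac12|\alpha-\beta|$, a form of an identity in \cite{ABH}, and $\norm{u+v}+\norm{u-v}\le2\sqrt2$. We obtain
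\[
\frac{\norm\Delta_1}{m\,\phi_1(x,y)}\ge\frac1m\sum_i\min\{|\ip{a_i}u|,|\ip{a_i}v|\}\ge2\ell-\sqrt2\,\ell'>0.4 .\qedhere
\]
\end{proof}

For small $s$ these matrices also have $1$-ARP, by the first paragraph of the proof of Theorem~\ref{thm:agp+}. The global minimizers of $f_1$ are then exactly $\pm x_*$, and the difficulty is purely computational.

\subsection{$1$-ARP}
We use the following result of Huang, Li and Xu \cite[\S4.1]{HLX1}. For each $s_0<s^{*,1}\approx0.2043$ there is $\nu\in(0,1)$ such that, if $m/n$ is large enough, a standard Gaussian matrix $G$ satisfies with probability tending to one
\begin{equation}\label{eq:rob}
\norm{\Delta_{T^c}}_1-\norm{\Delta_T}_1\ge\nu m\,\phi_1(x,y)\qquad\forall\,x,y,\ \ |T|\le s_0m,
\end{equation}
where $\Delta=|Gx|-|Gy|$.

\begin{theorem}\label{thm:arp}
Assume Conjecture~\ref{conj}. For each $s_0<s^{*,1}$ there is $\psi<1$ such that the following class is not $s$-decodable for any $s\in(0,1)$: the matrices that have $1$-ARP of order $s_0m$ for $\psi$ and for which $|Ax|$ determines $\pm x$.
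\end{theorem}
\begin{proof}
Take $t=0$, $R=1$ and $U$ Gaussian. Let $V$ be $\theta g_0$ clipped to $[-1,1]$, and let $B=|V|$. With conditional probability $(1-B^2)/(K^2-B^2)\le K^{-2}$ let $Z=\pm K$, with a uniform sign. Otherwise let $Z=V$. Then \eqref{eq:obs} holds. Add noise of rate $\vartheta$.

Given $\eps>0$, choose $\theta$ small, and then $K$ large and $\vartheta$ small, so that $s(\cO)<s$ and $\E|Z/\theta-g_0|<\eps$. Undo the rotation in the planted matrix and divide its second column by $\theta$. The resulting matrix $A'$ has the same range and rank, so it belongs to the class exactly when the planted matrix does. It differs from the Gaussian matrix $G$ with rows $(U,g_0,g_1,\dots)$ in one column. With probability tending to one, $\norm{(A'-G)w}_1\le\eps m\norm w$ for all $w$.

For $x\ne\pm y$, the entries of $|\,|Gx|-|Gy|\,|/\phi_1(x,y)$ are $\min\{\tau|G_iu|,|G_iv|\}$, with unit vectors $u,v$ and $\tau\ge1$ that depend only on $x,y$. Fix $\tau_0\ge1$. Replacing $\tau$ by $\min\{\tau,\tau_0\}$ changes such an entry by at most $(|G_iv|-\tau_0|G_iu|)_+$. The same holds for $A'$. So the entries for $G$ and $A'$ differ by at most
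\[
2(|G_iv|-\tau_0|G_iu|)_++2\tau_0|(A'-G)_iu|+2|(A'-G)_iv| .
\]
The expectation of the first term tends to zero as $\tau_0\to\infty$, uniformly in $u,v$. By Lemma~\ref{lem:sample} for Gaussian rows and (D4), its average over $i$ is at most $\nu/4$ for all $u,v$, once $\tau_0$ and then $m/n$ are large. With $\eps=\nu/(16\tau_0)$, the other terms together have average at most $\nu/4$.

Thus $A'$ satisfies \eqref{eq:rob} with $\nu/2$, and in particular $|A'x|$ determines $\pm x$. Since also $\norm{A'w}_1\le2m\norm w$ for all $w$, it has $1$-ARP for $\psi=1-\nu/4$. Apply Lemma~\ref{lem:red}.
\end{proof}

\subsection{All local hypotheses}
Exhaustive search corrects any fraction of errors below $1/2$ when $A$ is generic and $m/n$ is large. No local hypothesis brings efficient decoding close to this.

\begin{theorem}\label{thm:ceiling}
If $\cH$ is satisfied by matrices with arbitrarily many columns, then $s_*(\cH)<0.23$.
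\end{theorem}
\begin{proof}
Let $u\in(0,0.087)$ solve $u\varphi(u)+\sqrt2\varphi(\sqrt2)=\varphi(1)$, and put $\omega(w)=|w^2-1|\varphi(w)$. Since $(w\varphi(w))'=(1-w^2)\varphi(w)$,
\[
\int_u^1\omega=\int_{\sqrt2}^\infty\omega,\qquad\int_1^{\sqrt2}\omega=\int_0^u\omega .
\]
Let $B_0=|g_0|$ when $u\le|g_0|\le\sqrt2$. Otherwise draw $B_0$ with density proportional to $\omega$, on $[u,1]$ if $|g_0|>\sqrt2$ and on $[1,\sqrt2]$ if $|g_0|<u$. The two identities give $\E[g_0^2\mid B_0]=1$, and symmetry gives $\E[g_0\mid B_0]=0$. Also $\PP(B_0\ne|g_0|)<0.0695+0.1574<0.23$.

Fix $\eps>0$ and a matrix satisfying $\cH$ with $n$ large. By Lemma~\ref{lem:gauss} with $M=I/n$ and $l=0$, it has a $(k+2)$-section within $\eps/2$ of the law of $r_ig$. Take $i$ independent of $(g_0,B_0)$, and set $t=0$, $R=r_i+\delta$, $Z=Rg_0$, $B=RB_0$ and $U=Rg'$ with $g'$ an independent Gaussian. For small $\delta$ this obstruction satisfies $\cH^\eps$, by (D1) and (D2).
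\end{proof}

\section{Concluding Remarks}
In compressed sensing, the property that identifies the signal also gives an algorithm. In robust phase retrieval, ARP identifies the signal, while the absence of obstructions is what allows it to be computed. The proof of Theorem~\ref{thm:main} uses the absolute value only through the fact that a correct $b_i$ leaves at most two values for $\ip{a_i}x$.

The result has three limitations. First, part (b) is conditional, and it concerns the relaxations $\cH^\eps$; the case $s=s_*$ is not decided. Second, the exponent of the running time depends on $\cH$, $s$ and the other fixed parameters, and is far too large for practical use. Third, the theorem concerns the worst matrix allowed by a hypothesis. Algebraic structure, or independence of many more than $n$ rows, is not a local property and may help.

Two questions remain open: the exact value of the critical $1$-AGP ratio, and whether part (b) follows from a worst-case complexity assumption.

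\section{Appendix}

\noindent{\bf Proof of Lemma~\ref{lem:gauss}.}
Let $Y\in\R^{n\times k}$ have independent $N(0,M)$ columns. For each $i$, the vector $Y^Ta_i$ has the law of $r_ig$. So for $F\in\cF_{l+k}$, the average
\[
J_F(Y)=\frac1m\sum_iF(1,V^Ta_i,Y^Ta_i)
\]
has mean $\E F(1,V^Ta_i,r_ig)$. By (D1) and $\norm A^2\le\Lambda m$, the function $J_F$ is locally Lipschitz, with $\norm{\nabla J_F}_F^2\le4\Lambda(1+2\Lambda+\Lambda\norm Y_F^2)$. Since $\E\norm Y_F^2=k$, the Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}J_F\le\norm M\,\E\norm{\nabla J_F}_F^2=O(\delta^2).
\]
Let $Q_0=[V,Y]$. We have $\tr M^2\le\norm M$, and $w^TMw\le\norm M$ for unit $w$. Hence $\E\norm{Q_0^TQ_0-I}_F^2=O(\delta^2)$.

Fix $\eps'>0$ and a finite set $\cF'$ as in (D3) for $\eps'$. For small $\delta$, Chebyshev's inequality yields a $Y$ such that $\norm{Q_0^TQ_0-I}\le\sqrt\delta$ and $|J_F(Y)-\E J_F|\le\sqrt\delta$ for all $F\in\cF'$. The matrix $Q=Q_0(Q_0^TQ_0)^{-1/2}$ has orthonormal columns, and $\norm{Q-Q_0}\le\sqrt\delta$. By (D1) and (D3), its section is within $O(\eps'+\sqrt\delta)$ of the required law. Choose $\eps'$ and then $\delta$ small. \hfill$\square$

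\medskip\noindent{\bf Proof of Lemma~\ref{lem:ld}.}
Let $m=Cn$. Let $H_j$ be the orthonormal Hermite polynomials, $H_\alpha$ their multivariate products, and $\zeta_j(S)=\E[H_j(W)\mid S]$. Then $\zeta_0=1$ and $\zeta_1=\zeta_2=0$. From $\sqrt{j!}\,H_j(w)=\E(w+\sqrt{-1}\,g)^j$ and the sub-Gaussian assumption,
\[
\E\zeta_j^2\le\E(W^2+g^2)^j/j!\le K^j
\]
for some constant $K$. For a multi-index $\alpha\in\mathbb N^n$,
\[
\E_1[H_\alpha(\xi_i)\mid S_i,h]=\zeta_{|\alpha|}(S_i)\sqrt{|\alpha|!/\alpha!}\;h^\alpha .
\]
Expand $f$, of degree $D\le m$, in the Hermite basis and apply Cauchy--Schwarz to the terms of positive degree. With $h'$ an independent copy of $h$, the multinomial theorem gives
\[
|\E_1f-\E_0f|^2\le\operatorname{Var}_0f\cdot\sum_{l=1}^D\E\ip h{h'}^l\sum_{j_1+\dots+j_m=l}\ \prod_i\E\zeta_{j_i}^2 .
\]
We have $0\le\E\ip h{h'}^l\le(l/n)^{l/2}$. In a nonzero product, each nonzero $j_i$ is at least $3$. The number of such tuples is at most
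\[
\sum_{1\le r\le l/3}\binom mr\binom{l-1}{r-1}\le2^l(3em/l)^{l/3}.
\]
So the double sum is at most $\sum_{l=3}^D\big(K'(l/n)^{1/6}\big)^l$, where $K'=2K(3eC)^{1/3}$. Choose $c\le C$ with $K'c^{1/6}\le1/2$. For $D\le cn$ the sum tends to zero by dominated convergence. \hfill$\square$

\medskip\noindent{\bf Proof of Lemma~\ref{lem:sample}.}
The row $a^{(n)}$ is sub-Gaussian, uniformly in $n$. Hence $\norm A=O(\sqrt m)$ with probability tending to one \cite[Theorem 5.39 and Remark 5.40]{Ver}. Since $|F(y)|\le\norm y^2$, the variables $F(1,Q^Ta_i)$ are sub-exponential, uniformly in $F\in\cF_k$ and $Q$. By Bernstein's inequality \cite[Corollary 5.17]{Ver}, their average deviates from its mean by more than $\delta\in(0,1)$ with probability at most $2e^{-c\delta^2m}$.

Take a union bound over a finite set as in (D3) for $\delta$, and over a $\delta$-net of the matrices $Q$ in Frobenius norm, of size at most $(1+2\sqrt k/\delta)^{nk}$. The total failure probability tends to zero if $C$ is large. By (D1) and (D3), all deviations are then $O(\delta)$. Choose $\delta$ small. \hfill$\square$

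\medskip\noindent{\bf Proof of Lemma~\ref{lem:norm}.}
For $0<y<1$ put $\tau=\sqrt{1-y^2}/y$ and $P(\tau)=\PP(|g|\le\tau)$. Then
\[
\E|\sqrt{1-y^2}+yg|=\sqrt{1-y^2}\,P(\tau)+2y\varphi(\tau).
\]
Hence $J'(y)=0.78\,(D_0-D(\tau))$, where
\[
D(\tau)=\frac{P(\tau)}\tau-2\varphi(\tau)=\frac2\tau\int_0^\tau w^2\varphi(w)\,dw,\qquad D_0=\frac{0.22\,\kappa}{0.78}=0.22504\ldots
\]
The function $D$ is the running average of a unimodal function, so it is unimodal. It tends to zero at $0$ and $\infty$. We have $D(1.09)<0.2241$, $D(1.1)>0.2266$ and $D(4)>0.249$. So as $y$ increases, $J$ rises to a local maximum with $\tau>4$, falls to a local minimum with $\tau\in(1.09,1.1)$, and rises again. At both critical points
\[
J=0.78\sqrt{P(\tau)^2+(P(\tau)/\tau)^2}.
\]
At the maximum, $P\le1$ and $P/\tau=D_0+2\varphi(\tau)<0.2254$, so $J<0.7996$. At the minimum, $P\ge P(1.09)>0.7242$ and $P/\tau\ge P(1.1)/1.1>0.6624$, so $J>0.7655$. The endpoint values $J(0)=0.78$ and $J(1)=\kappa$ also lie in the stated range. \hfill$\square$

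\end{document}
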